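# Soft greedy recovery: Short proofs of the Soft-OMP and Soft-IHT approximation theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-OMP and Soft-IHT are relaxations of Orthogonal Matching Pursuit (OMP) and Iterative Hard Thresholding (IHT) in which sorting is replaced by *softsort*. Mohammad-Taheri, Colbrook and Brugiapaglia gave explicit temperature thresholds below which the relaxed iterates stay within a prescribed distance of the original ones. We give short, self-contained proofs of both of their theorems, with the same hypotheses and constants. For OMP, one inner product replaces the conditioning theory of least squares. For IHT, a comparison of neighboring softsort weights gives a row estimate independent of the dimension. The proofs also settle two points that the original argument does not cover: least-squares perturbations of finite size, and initial vectors that are not sparse.

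## 1. Introduction

*Algorithm unrolling* turns the iterations of a recovery method into the layers of a trainable network. Greedy methods such as OMP [10] and IHT [1] resist this treatment, because they choose indices by sorting and this choice is piecewise constant.

Mohammad-Taheri, Colbrook and Brugiapaglia [9] replace the sorting permutation by its *softsort* relaxation [12]. Their main result consists of two parallel statements [9, Theorems 3.6 and 3.9]: below an explicit temperature, *Soft-OMP* follows OMP and *Soft-IHT* follows IHT. This paper proves both from the definitions.

### 1.1. Main contributions

1. **Soft-OMP.** The proof in [9] imports a condition-number theorem for least squares and converts its angles and condition numbers into pseudoinverse norms. We use only the orthogonality of the two residuals. The resulting constant is never larger, and is smaller from the second iteration on. The argument also applies to finite perturbations, whereas a condition number controls only infinitesimal ones (Remark 3.3).
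2. **Soft-IHT.** A one-line estimate for the rows of softsort makes sparsity of the iterates unnecessary. The proof therefore covers every initial vector (Remark 3.5).
3. **A common scheme.** One proposition replaces the two softsort computations of [9]. For each algorithm, one induction gives both the asymptotic and the non-asymptotic statement.

### 1.2. A look at the literature

Softsort is due to Prillo and Eisenschlos [12]. Soft-OMP appeared in [8], which was extended in [9]. The only earlier proofs of the two theorems that we know are those of [9]. From them we keep the induction over iterations, the observation that small errors preserve score gaps, and the splitting of each error into two terms, including the recursion for IHT. The estimates inside this scheme are what change.

Perturbation theory for least squares goes back to Golub and Wilkinson [3] and Wedin [14]; see also [4, Chapter 20]. Lemma B.1 is a bound of Wedin's type, and comparing the two sets of normal equations is the classical idea behind such bounds. We prove the version we need directly.

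The softmax estimate in Proposition 3.1(a) is standard; see, e.g., [5, 6] and, for perturbed scores, [11, Lemma S1.1]. Buchanan et al. [2, Appendix D] argue through ratios of softmax entries, and suggest that decay of the entries could replace the dependence on the dimension. Proposition 3.1(b) is an elementary instance of that principle. For unrolling in general, see [7]. No cited result is needed in our proofs.

### 1.3. Notation

We write $[N]=\{1,\dots,N\}$, $e_j$ for the canonical vectors, $\odot$ for the entrywise product, and $D(i,:)$ for the $i$th row of a matrix $D$. The symbol $\|\cdot\|$ is the Euclidean norm or its operator norm, and $|\cdot|$ acts entrywise. A tilde marks the variables of a soft algorithm.

Throughout, $y\in\mathbb C^m$, and $A\in\mathbb C^{m\times N}$ has columns $a_j$ of norm one. Its coherence is $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. Its restricted isometry constant $\delta_n$ is the least $\delta\ge0$ such that
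$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$$
for all $z$ with at most $n$ nonzero entries. We consider $n\ge1$ iterations and $N\ge2$; otherwise the soft and hard algorithms coincide.

### 1.4. Outline of the paper

Section 2 recalls OMP and IHT. Section 3 defines their relaxations and states the results, and Section 4 concludes. The complete proofs are in Appendices A–C.

## 2. Preliminaries

For $v\in\mathbb R^N$, choose a permutation $\rho$ with $v_{\rho(1)}\ge\dots\ge v_{\rho(N)}$, and let $P(v)$ be the matrix whose $i$th row is $e_{\rho(i)}^\top$. We express both algorithms through $P$, as in [9].

### 2.1. OMP

Start from $x^{(0)}=0$ and an empty matrix $\Pi^{(0)}$. For $k\ge1$, set
$$v^{(k)}=|A^*(y-Ax^{(k-1)})|,$$
and form $\Pi^{(k)}$ by appending the first row of $P(v^{(k)})$ to $\Pi^{(k-1)}$. Then set
$$B^{(k)}=A(\Pi^{(k)})^\top,\qquad w^{(k)}\in\operatorname*{argmin}_{z\in\mathbb C^k}\|y-B^{(k)}z\|,\qquad x^{(k)}=(\Pi^{(k)})^\top w^{(k)}.$$

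### 2.2. IHT

Fix a sparsity $s\in[N]$, a step size $\eta>0$ and any $x^{(0)}\in\mathbb C^N$. For $k\ge1$, set
$$u^{(k)}=(I-\eta A^*A)x^{(k-1)}+\eta A^*y,\qquad v^{(k)}=|u^{(k)}|,\qquad Q^{(k)}=P(v^{(k)}),$$
$$q^{(k)}=\sum_{i=1}^s Q^{(k)}(i,:)^\top,\qquad x^{(k)}=q^{(k)}\odot u^{(k)}.$$

## 3. Soft greedy algorithms

### 3.1. Softsorting

At temperature $\tau>0$, the softsort matrix of $v$ is
$$\tilde P(v)(i,j)=\frac{e^{-|v_{\rho(i)}-v_j|/\tau}}{\sum_{l=1}^N e^{-|v_{\rho(i)}-v_l|/\tau}}.$$
Its rows are probability vectors. The next proposition, proved in Appendix A, contains everything else we need about it.

**Proposition 3.1 (Softsort of perturbed scores).** *Let $v,\tilde v\in\mathbb R^N$ satisfy $\|v-\tilde v\|_\infty\le b<g/2$. Put $\theta=e^{-(g-2b)/\tau}$ and $D=\tilde P(\tilde v)-P(v)$.*

*(a) If one entry of $v$ exceeds all the others by at least $g$, then the first rows of $\tilde P(\tilde v)$ and $P(v)$ have the same unique argmax, and*
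$$\|D(1,:)\|\le\sqrt2\,(N-1)\theta.$$

*(b) If any two entries of $v$ differ by at least $g$, then for every $s\in[N]$,*
$$\sum_{i=1}^s\|D(i,:)\|_1\le2(2s-1)\theta.$$

### 3.2. Soft-OMP

Soft-OMP is the iteration of Section 2.1 with $\tilde P$ in place of $P$. In both theorems below, the condition $g>0$ follows from the standing assumption of [9] that there are no ties.

**Theorem 3.2 (Soft-OMP approximates OMP; [9, Theorem 3.6]).** *Let $g>0$ be the minimum, over $k\in[n]$, of the difference between the two largest entries of $v^{(k)}$.*

*(i) Asymptotic convergence: $\tilde\Pi^{(n)}\to\Pi^{(n)}$ and $\tilde x^{(n)}\to x^{(n)}$ as $\tau\to0$.*

*(ii) Non-asymptotic convergence: Suppose that $\delta_n<1$, $0<\epsilon<g/(2\|A\|)$ and*
$$\tau\le\frac{g-2\|A\|\epsilon}{\log(C/\epsilon)},\qquad C=\sqrt{2n}\,(N-1)\,\frac{\sqrt{1-\delta_n}+2\sqrt n\,\|A\|}{1-\delta_n}\,\|y\|.\tag{3.1}$$
*Then $\Pi^{(n)}$ and $\tilde\Pi^{(n)}$ have the same row-wise argmax, and*
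$$\max_{0\le k\le n}\|x^{(k)}-\tilde x^{(k)}\|\le\epsilon.$$

*Proof (outline).* While the iterates are $\epsilon$-close, Proposition 3.1(a) keeps the selection matrices close. A least-squares estimate then makes the next iterates $\epsilon$-close. That estimate requires a small perturbation, which (3.1) guarantees because $g\le\|y\|$. The complete proof is in Appendix B. It also shows that the term $2\sqrt n\,\|A\|$ in $C$ can be replaced by $2\|A\|$.

**Remark 3.3 (The perturbation must be small).** Lemma B.3 of [9] applies a condition number [13, Theorem 18.1] to a finite perturbation. It concludes that $\|x^{(n)}-\tilde x^{(n)}\|\le Ce^{-\tilde g/\tau}$ whenever the argmaxes agree, where $\tilde g$ is the gap of the soft scores. This can fail if $\tau$ is unrestricted.

Take $n=1$, $t=1/20$, $y=(1,1)^\top$, and two columns $a_{1,2}=(\pm\sqrt{1-t^2},\,t)^\top$. Both argmaxes equal $1$ for every $\tau$, and $C\le2+4\sqrt2<8$. As $\tau\to\infty$, however, $\tilde B^{(1)}\to(0,t)^\top$ and $\tilde x^{(1)}\to(10,10)^\top$, while $x^{(1)}_2=0$. The theorem itself is unaffected, because its hypotheses imply the smallness condition (B.3) below.

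### 3.3. Soft-IHT

Soft-IHT is the iteration of Section 2.2 with $\tilde P$ in place of $P$, started from $\tilde x^{(0)}=x^{(0)}$. Define
$$L=\|I-\eta A^*A\|,\qquad M=\big(|1-\eta|+\eta s\mu\big)\max_{0\le k<n}\|x^{(k)}\|_\infty+\eta\|y\|.$$

**Theorem 3.4 (Soft-IHT approximates IHT; [9, Theorem 3.9]).** *Let $g=\min_{k\in[n]}\min_{j\ne l}|v_j^{(k)}-v_l^{(k)}|>0$.*

*(i) Asymptotic convergence: $\tilde Q^{(n)}\to Q^{(n)}$ and $\tilde x^{(n)}\to x^{(n)}$ as $\tau\to0$.*

*(ii) Non-asymptotic convergence: Suppose that $\epsilon>0$, $2L\epsilon<g$ and*
$$\tau\le\frac{g-2L\epsilon}{\log(C/\epsilon)},\qquad C=2sNM\,\frac{(sL)^n-1}{sL-1},\tag{3.2}$$
*where the last quotient means $n$ if $sL=1$. Then*
$$\max_{0\le k\le n}\|x^{(k)}-\tilde x^{(k)}\|\le\epsilon.$$

*Proof (outline).* One iteration multiplies the error by at most $sL$ and adds a term controlled by Proposition 3.1(b). Summing the geometric series gives $C$. The complete proof is in Appendix C.

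**Remark 3.5 (Arbitrary initial vectors).** The one-step estimate [9, Lemma C.1] assumes an $s$-sparse input, although the theorem allows any $x^{(0)}$. Without sparsity, the bound on $\|u^{(k)}\|_\infty$ loses a factor $N/s$. Proposition 3.1(b) recovers this factor, since it bounds the mask error by $2s^2\theta$ rather than $2sN\theta$.

## 4. Conclusions and future research

Both theorems follow from an elementary bound on softsort weights and, for OMP, the orthogonality of least-squares residuals. The thresholds still depend on the gaps along the hard trajectory. Lower bounds for these gaps under random measurement models would allow the temperature to be chosen before running the algorithm.

## Appendix A. Proof of Proposition 3.1

If a probability vector $p$ has mass $t$ outside the index $j$, then
$$\|p-e_j\|_1=2t,\qquad\|p-e_j\|\le\sqrt2\,t.\tag{A.1}$$
Also, $v_j-v_l\ge g$ implies $\tilde v_j-\tilde v_l\ge g-2b>0$.

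(a) The vectors $v$ and $\tilde v$ have the same maximizer $j$. The first row $p$ of $\tilde P(\tilde v)$ satisfies $p_l\le\theta p_j$ for $l\ne j$. So $j$ is its unique argmax, and its mass outside $j$ is at most $(N-1)\theta$. Apply (A.1).

(b) Label the coordinates so that $v$, and hence $\tilde v$, is decreasing. The $i$th row $p$ of $\tilde P(\tilde v)$ satisfies $p_{j+1}\le\theta p_j$ for $i\le j<N$. Therefore
$$\sum_{j>i}p_j\le\theta\sum_{j\ge i}p_j\le\theta.$$
In the same way, the mass to the left of $i$ is at most $\theta$, and it is zero for $i=1$. The first $s$ rows thus have total off-diagonal mass at most $(2s-1)\theta$. Apply (A.1). ∎

## Appendix B. Proof of Theorem 3.2

Write $\alpha=\|A\|$.

**Lemma B.1.** *Let $\Pi,\tilde\Pi\in\mathbb R^{k\times N}$, where $\Pi$ has orthonormal rows, and put $B=A\Pi^\top$ and $\tilde B=A\tilde\Pi^\top$. Suppose that $0<\sigma\le\alpha$ and*
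$$\|Bz\|\ge\sigma\|z\|\ \text{ for all }z,\qquad\|\tilde\Pi-\Pi\|\le d,\qquad\alpha d\le\sigma/6.$$
*If $w$ minimizes $\|y-Bw\|$ and $\tilde w$ minimizes $\|y-\tilde B\tilde w\|$, then*
$$\|\Pi^\top w-\tilde\Pi^\top\tilde w\|\le\frac{d\,(\sigma+2\alpha)}{\sigma^2}\,\|y\|.$$

*Proof.* Put $E=(\tilde\Pi-\Pi)^\top$ and $h=w-\tilde w$. The residual $r=y-Bw$ is orthogonal to $Bh$, and the residual $\tilde r=y-\tilde B\tilde w$ is orthogonal to $\tilde Bh=Bh+AEh$. Taking the inner product of the identity $Bh=AE\tilde w+\tilde r-r$ with $Bh$ gives
$$\|Bh\|^2=\langle AE\tilde w,Bh\rangle-\langle\tilde r,AEh\rangle\le\alpha d\Big(\|\tilde w\|+\frac{\|\tilde r\|}{\sigma}\Big)\|Bh\|.$$
Since $\|\Pi^\top h\|=\|h\|\le\|Bh\|/\sigma$, it follows that
$$\|\Pi^\top w-\tilde\Pi^\top\tilde w\|=\|\Pi^\top h-E\tilde w\|\le\frac d{\sigma^2}\Big[\alpha\|\tilde r\|+(\alpha+\sigma)\,\sigma\|\tilde w\|\Big].\tag{B.1}$$
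Let $t=\|\tilde B\tilde w\|$. Then $t\ge(\sigma-\alpha d)\|\tilde w\|\ge\frac56\sigma\|\tilde w\|$. By Pythagoras, $t^2+\|\tilde r\|^2=\|y\|^2$, so $t\le\|y\|$ and $t+\|\tilde r\|\le\frac32\|y\|$. The bracket in (B.1) is therefore at most
$$\tfrac65\big(\alpha(t+\|\tilde r\|)+\sigma t\big)\le\big(\tfrac95\alpha+\tfrac65\sigma\big)\|y\|\le(2\alpha+\sigma)\|y\|.\qquad∎$$

*Proof of Theorem 3.2.* At each step $k\le n$, the column chosen by OMP has score at least $g>0$, whereas the earlier columns are orthogonal to $y-Ax^{(k-1)}$. The chosen columns are thus linearly independent. Hence each $\Pi^{(k)}$ has orthonormal rows, and some $\sigma>0$ satisfies $\|B^{(k)}z\|\ge\sigma\|z\|$ for all $k\le n$ and all $z$. In (ii) we take $\sigma=\sqrt{1-\delta_n}$. In either case, $\sigma\le1\le\alpha$.

Fix $0<\epsilon<g/(2\alpha)$, put $d=\sqrt{2n}\,(N-1)e^{-(g-2\alpha\epsilon)/\tau}$, and assume that
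$$\frac{d\,(\sigma+2\alpha)}{\sigma^2}\,\|y\|\le\epsilon.\tag{B.2}$$
Since $2\alpha\epsilon<g\le\|A^*y\|_\infty\le\|y\|$, this forces
$$\alpha d\le\frac{\sigma^2}{2(\sigma+2\alpha)}\le\frac\sigma6.\tag{B.3}$$

We show by induction that $\|x^{(k)}-\tilde x^{(k)}\|\le\epsilon$ for $0\le k\le n$. This is clear for $k=0$. Suppose it holds at all steps before $k$. As the columns of $A$ have norm one,
$$\|v^{(i)}-\tilde v^{(i)}\|_\infty\le\|A(x^{(i-1)}-\tilde x^{(i-1)})\|\le\alpha\epsilon\qquad(i\in[k]).$$
Apply Proposition 3.1(a) with $b=\alpha\epsilon$ to each of these pairs. It shows that $\Pi^{(k)}$ and $\tilde\Pi^{(k)}$ have the same row-wise argmax, and that their difference has Frobenius norm, hence operator norm, at most $d$. By (B.3), Lemma B.1 applies, and (B.2) gives $\|x^{(k)}-\tilde x^{(k)}\|\le\epsilon$. This completes the induction.

Condition (3.1) gives $Ce^{-(g-2\alpha\epsilon)/\tau}\le\epsilon$ and hence (B.2), which proves (ii). For any fixed $\epsilon$ as above, $d\to0$ as $\tau\to0$, so (B.2) eventually holds. Then $\|\Pi^{(n)}-\tilde\Pi^{(n)}\|\le d$ and $\|x^{(n)}-\tilde x^{(n)}\|\le\epsilon$. As $\epsilon$ can be arbitrarily small, (i) follows. ∎

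## Appendix C. Proof of Theorem 3.4

Each row of $I-\eta A^*A$ has $\ell^1$-norm at most $|1-\eta|+\eta N\mu$, and $\|A^*y\|_\infty\le\|y\|$. Since $s\le N$, we obtain $\|u^{(k)}\|_\infty\le NM/s$ for $k\in[n]$.

Fix $\epsilon>0$ with $2L\epsilon<g$, put $\theta=e^{-(g-2L\epsilon)/\tau}$, and assume that $C\theta\le\epsilon$. We show by induction that
$$\Delta_k:=\|x^{(k)}-\tilde x^{(k)}\|\le2sNM\theta\sum_{i=0}^{k-1}(sL)^i\qquad(0\le k\le n).\tag{C.1}$$
The right-hand side is at most $C\theta\le\epsilon$, and $\Delta_0=0$. If (C.1) holds for $k-1$, then
$$\|v^{(k)}-\tilde v^{(k)}\|_\infty\le\|u^{(k)}-\tilde u^{(k)}\|\le L\Delta_{k-1}\le L\epsilon.$$
Proposition 3.1(b) with $b=L\epsilon$ gives $\|q^{(k)}-\tilde q^{(k)}\|_1\le2(2s-1)\theta\le2s^2\theta$. The entries of $\tilde q^{(k)}$ lie in $[0,s]$, so
$$\Delta_k\le\|\tilde q^{(k)}\odot(u^{(k)}-\tilde u^{(k)})\|+\|(q^{(k)}-\tilde q^{(k)})\odot u^{(k)}\|\le sL\,\Delta_{k-1}+2sNM\theta.$$
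This proves (C.1).

Condition (3.2) gives $C\theta\le\epsilon$, which proves (ii). For any fixed $\epsilon$ as above, $\theta\to0$ as $\tau\to0$, so eventually $C\theta\le\epsilon$ and $\Delta_n\le\epsilon$. Proposition 3.1(b), applied to all $N$ rows, then bounds every entry of $\tilde Q^{(n)}-Q^{(n)}$ in modulus by $4N\theta$. As $\epsilon$ can be arbitrarily small, (i) follows. ∎
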